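# The Brézis–Lions Step Condition for Inconsistent Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study products of the resolvents of $N$ maximal monotone operators, or of $N$ monotone equilibrium bifunctions, with a common step $r_n\to0$. No common solution is assumed, and the iterates are not averaged. In finite dimensions, suppose that the sum of the operators has a nonempty bounded zero set and that the steps are nonincreasing with $\sum r_n^2=\infty$. We prove that the iterates approach the solution set of a canonically corrected system. This set consists of zeros of the sum, and it is the common solution set whenever that is nonempty. In a Hilbert space, every weak cluster point solves the summed problem in two cases: for $r_n=cn^{-\beta}$ with $0<\beta\le1/2$, if the sum is maximal monotone and has a zero; and for all nonincreasing steps with $\sum r_n^2=\infty$, if the domain is bounded and the bifunctions are uniformly Lipschitz in their second variable. The condition $\sum r_n^2=\infty$, due to Brézis and Lions for $N=1$, cannot be weakened.

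**Keywords :** System of equilibrium problems; Maximal monotone operator; Product of resolvents; Inconsistent system; Last iterate

**2020 Mathematics Subject Classification :** 47H05, 47J25, 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given bifunctions $F_1,\dots,F_N:C\times C\to\mathbb R$, the *system of equilibrium problems* asks for $x\in C$ with

$$F_i(x,y)\ge0,\qquad\forall y\in C,\quad i=1,\dots,N.\tag{1.1}$$

We write $EP(F_i)$ for the solution set of the $i$-th problem. The bifunctions $\langle Bx,y-x\rangle$ and $\langle x-Sx,y-x\rangle$ put variational inequalities and fixed point problems in this form. Under the conditions of Section 2, problem (1.1) is a special case of

$$0\in A_ix,\qquad i=1,\dots,N,\tag{1.2}$$

where the $A_i$ are maximal monotone, with resolvents $J_r^{A_i}=(I+rA_i)^{-1}$.

In 2010, Jaiboon [9] combined a chain of resolvents with the hybrid steepest descent method:

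$$\begin{cases}u_n=J^{F_N}_{r_{N,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\ x_{n+1}=\alpha_nP_C(Su_n-\lambda_nBSu_n)+\beta_nx_n+\gamma_nf(Sx_n).\end{cases}$$

There, as in Combettes and Hirstoaga [6], a common solution is assumed to exist. The resolvent parameters in [9] are left unrestricted. Since (1.1) is overdetermined, an arbitrarily small change in the data can destroy all common solutions. We therefore ask what the chain of resolvents computes when there is none, and which parameters it needs. We study

$$x_{n+1}=J^{A_N}_{r_n}\cdots J^{A_1}_{r_n}x_n,\qquad n\ge1,\quad r_n\to0.\tag{1.3}$$

The natural relaxations of (1.1) and (1.2) are the problems for

$$F=F_1+\dots+F_N,\qquad A=A_1+\dots+A_N.$$

In 1978, Brézis and Lions [5] proved for $N=1$ that (1.3) converges weakly to a zero, if there is one, provided $\sum r_n^2=\infty$.

For sums, Lions [13] and Passty [17] worked in the opposite regime, $\sum r_n=\infty$ and $\sum r_n^2<\infty$. If $A$ is maximal monotone and has a zero, weighted *averages* of the iterates then converge weakly to a zero. See Moudafi [14] for bifunctions. Results for the iterates themselves use further structure, such as convex minimization [2] or, for a related method, paramonotonicity [15]. Vanishing parameters in viscosity schemes with a common solution are studied in [21].

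To our knowledge, the Brézis–Lions condition has not been extended to inconsistent, merely monotone systems. The difficulty is that one sweep of (1.3) damps rotations at order $r_n^2$, while inconsistency causes an error of the same order. If these errors are summable, so is the damping.

We show that for suitably regular steps the errors cancel to leading order, while the damping remains.

1. Whenever $A$ has a zero, there are canonical vectors $w_*^1,\dots,w_*^N$ with sum zero, defining the corrected system $w_*^i\in A_ix$. In finite dimensions, if $A^{-1}0$ is nonempty and bounded, (1.3) approaches the solution set of this system for all steps of bounded variation with $\sum r_n^2=\infty$ (Theorem 3.2 and Corollary 3.3).
2. In a Hilbert space, under Passty's hypotheses on $A$ and for $r_n=cn^{-\beta}$, $0<\beta\le1/2$, every weak cluster point is a zero. For bifunctions and bounded iterates, no constraint qualification is needed (Theorem 3.4).
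3. For Lipschitz bifunctions on a bounded set, the dual gap tends to zero in every dimension for all steps of bounded variation with $\sum r_n^2=\infty$ (Theorem 3.5). With steps chosen for a prescribed horizon $n$, the last gap is $O(n^{-1/2}\ln n)$ (Theorem 3.7).

Example 3.8 shows that $\sum r_n^2=\infty$ is necessary and that, unlike for $N=1$, some regularity of the steps is needed. We do not claim convergence to a single point when the solution is not unique, and Remark 3.9 shows that it can fail. For arbitrary operators and arbitrary nonincreasing steps in infinite dimensions, we obtain only the mean convergence (3.4), and only for bounded iterates.

## 2 Preliminaries

A *weak cluster point* is the limit of a weakly convergent subsequence. We use the following conditions on a bifunction $\Phi:C\times C\to\mathbb R$, for all $x,y,z\in C$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

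(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

They are preserved by finite sums. Where stated, we also assume

(A5) $|\Phi(x,y)-\Phi(x,z)|\le M\|y-z\|$, for a constant $M>0$.

**Lemma 2.1.** [1, 3, 6] *Let $\Phi$ satisfy (A1)–(A4). Put*

$$A_\Phi x=\{a\in H:\Phi(x,y)\ge\langle a,y-x\rangle,\ \forall y\in C\}\quad(x\in C),$$

*and $A_\Phi x=\emptyset$ otherwise. Then $A_\Phi$ is maximal monotone, its resolvent is the usual resolvent $J_r^\Phi$, and $A_\Phi^{-1}0=EP(\Phi)$. Moreover, if $x\in C$ and $\Phi(y,x)\le0$ for all $y\in C$, then $x\in EP(\Phi)$.*

**Lemma 2.2.** [20] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-l_n)s_n+l_nb_n+\eta_n$, where $l_n\in[0,1]$, $\sum l_n=\infty$, $\limsup b_n\le0$, $\eta_n\ge0$ and $\sum\eta_n<\infty$. Then $s_n\to0$.*

Bold letters denote elements of the Hilbert space $H^N$, and $x\mathbf1=(x,\dots,x)$. The operator $\mathbf A=A_1\times\dots\times A_N$ is maximal monotone, with graph $G(\mathbf A)$. Define $L:H^N\to H^N$ by

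$$(L\mathbf a)^i=\sum_{j\le i}a^j-\sum_{j>i}a^j .$$

Then $L-I$ is skew and $\|L\|\le N$. Hence

$$\langle\mathbf a,L\mathbf a\rangle=\|\mathbf a\|^2,\qquad\langle\mathbf a-\mathbf b,L\mathbf a\rangle\ge\tfrac12\|\mathbf a\|^2-\tfrac12N^2\|\mathbf b\|^2.\tag{2.1}$$

We use the extended solution set of Eckstein and Svaiter [8],

$$Z=\Big\{(z,\mathbf w):\ w^i\in A_iz\text{ for all }i,\ \sum_iw^i=0\Big\},$$

and the set of multipliers $W=\{\mathbf w:(z,\mathbf w)\in Z\text{ for some }z\}$. By maximality of $\mathbf A$, we have $(z,\mathbf w)\in Z$ if and only if $\sum_iw^i=0$ and

$$\langle\mathbf w,\mathbf y\rangle+\langle\mathbf b,z\mathbf1\rangle\le\langle\mathbf b,\mathbf y\rangle,\qquad\forall(\mathbf y,\mathbf b)\in G(\mathbf A).\tag{2.2}$$

Thus $Z$ is closed and convex. If $A^{-1}0\ne\emptyset$, the Lions–Stampacchia theorem [12], applied to the bounded coercive operator $L$, gives a unique $\mathbf w_*\in\overline W$ such that

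$$\langle L\mathbf w_*,\mathbf w-\mathbf w_*\rangle\ge0,\qquad\forall\mathbf w\in W.\tag{2.3}$$

The solution set of the *corrected system* is the closed convex set

$$\Theta_*=\bigcap_{i=1}^NA_i^{-1}w_*^i\subset A^{-1}0 .$$

It depends only on the operators and their order.

**Lemma 2.3.** *Let $A^{-1}0\ne\emptyset$.*

1. *If (1.2) has a solution, then $\Theta_*$ is its solution set.*
2. *If $A^{-1}0$ is bounded, then $\Theta_*\ne\emptyset$.*

**Proof.** In the first case $\mathbf0\in W$ satisfies (2.3). In the second, weak compactness and weak closedness of $Z$ show that $W$ is closed. □

For $N=2$, condition (2.3) says that $\mathbf w_*$ has least norm in $\overline W$. The selection of a least multiplier is familiar from Yosida approximations of a sum [4, Théorème 2.4].

## 3 Main Results

The letter $K$ denotes constants that do not depend on the iteration indices and may change from line to line. For a sweep from $x_n$ with step $r_n>0$, put

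$$u_n^0=x_n,\qquad u_n^i=J_{r_n}^{A_i}u_n^{i-1},\qquad a_n^i=\frac{u_n^{i-1}-u_n^i}{r_n}\in A_iu_n^i,$$

$$v_n=\sum_ia_n^i=\frac{x_n-u_n^N}{r_n},\qquad\bar x_n=\frac{x_n+u_n^N}2,\qquad\sigma_n=\sum_{k\le n}r_k^2,\qquad\delta_n=\Big|\frac{r_n}{r_{n+1}}-1\Big|.$$

Note that, for every $y\in H$,

$$\|x_n-y\|^2-\|u_n^N-y\|^2=2r_n\langle v_n,\bar x_n-y\rangle\le2r_n\langle v_n,x_n-y\rangle.\tag{3.1}$$

All the proofs rest on the following lemma.

**Lemma 3.1.** *For arbitrary starting points and steps, the following hold.*

*(i) If $(\mathbf y,\mathbf b)\in G(\mathbf A)$, then*

$$\langle\mathbf a_n,\mathbf y\rangle+\langle\mathbf b,\bar x_n\mathbf1\rangle\le\langle\mathbf b,\mathbf y\rangle+\langle v_n,\bar x_n\rangle+N^2r_n\|\mathbf b\|^2.$$

*(ii) If $(z,\mathbf w)\in Z$, then $r_n\langle\mathbf a_n-\mathbf w,L\mathbf a_n\rangle\le2\langle v_n,\bar x_n-z\rangle$.*

*(iii) For any two sweeps,*

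$$2\langle v_k-v_n,\bar x_k-\bar x_n\rangle\ge r_n\|\mathbf a_k-\mathbf a_n\|^2-N|r_k-r_n|\,\|\mathbf a_k\|\,\|\mathbf a_k-\mathbf a_n\|.$$

*(iv) If $x_{n+1}=u_n^N$, then*

$$\|v_{n+1}\|^2+\tfrac12\|\mathbf a_{n+1}-\mathbf a_n\|^2\le\|v_n\|^2+2N^2\delta_n^2\|\mathbf a_n\|^2.$$

*(v) If $A_i=A_{F_i}$ with $F_i$ satisfying (A1)–(A4), and $y\in C$, then*

$$\sum_iF_i(y,u_n^i)+\tfrac12r_n\|\mathbf a_n\|^2\le\langle v_n,\bar x_n-y\rangle.$$

**Proof.** Since $u_n^i=x_n-r_n\sum_{j\le i}a_n^j$, we have

$$\mathbf u_n=\bar x_n\mathbf1-\tfrac12r_nL\mathbf a_n.\tag{3.2}$$

Substituting this into $\langle\mathbf a_n-\mathbf b,\mathbf u_n-\mathbf y\rangle\ge0$ and using (2.1) gives (i). The same substitution with $(\mathbf y,\mathbf b)=(z\mathbf1,\mathbf w)$ gives (ii).

Monotonicity between two sweeps gives

$$2\langle v_k-v_n,\bar x_k-\bar x_n\rangle\ge\big\langle\mathbf a_k-\mathbf a_n,\ r_nL(\mathbf a_k-\mathbf a_n)+(r_k-r_n)L\mathbf a_k\big\rangle,$$

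which implies (iii).

For (iv), apply (iii) with $(k,n)$ replaced by $(n,n+1)$, and use

$$2(\bar x_n-\bar x_{n+1})=r_{n+1}(v_n+v_{n+1})+(r_n-r_{n+1})v_n.$$

With $\mathbf d=\mathbf a_n-\mathbf a_{n+1}$, we obtain

$$\|v_{n+1}\|^2+\|\mathbf d\|^2\le\|v_n\|^2+2N\delta_n\|\mathbf a_n\|\|\mathbf d\|,$$

and Young's inequality gives (iv).

Finally, (A2) gives $F_i(y,u_n^i)\le\langle a_n^i,u_n^i-y\rangle$. Summing and using (3.2) proves (v). □

For $N=1$ the residual $\|v_n\|$ is nonincreasing, which is the key fact in [5]. Part (iv) replaces it. By (ii), (2.1) and (3.1), the iteration (1.3) also satisfies

$$\|x_{n+1}-z\|^2+\tfrac12r_n^2\|\mathbf a_n\|^2\le\|x_n-z\|^2+\tfrac12N^2r_n^2\|\mathbf w\|^2,\qquad\forall(z,\mathbf w)\in Z.\tag{3.3}$$

We use the following conditions on the steps:

(C1) $r_n\to0$ and $\sum r_n^2=\infty$;

(C2) $\sum|r_{n+1}-r_n|<\infty$.

Every nonincreasing sequence of steps satisfies (C2).

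**Theorem 3.2.** *Let $A_1,\dots,A_N$ be maximal monotone with $A^{-1}0\ne\emptyset$. Let $\{x_n\}$ be generated by (1.3) under (C1) and (C2). Assume that either*

*(a) $\{x_n\}$ is bounded, or*

*(b) $\dim H<\infty$ and $\Theta_*$ is nonempty and bounded.*

*Then $\Theta_*\ne\emptyset$ and*

$$\frac1{\sigma_n}\sum_{k\le n}r_k^2\|\mathbf a_k-\mathbf w_*\|^2\to0.\tag{3.4}$$

*If $\dim H<\infty$, then $\operatorname{dist}(x_n,\Theta_*)\to0$.*

**Proof.** For a window of indices $p\le n<q$, put $\sigma=\sum_{n=p}^{q-1}r_n^2$. Let $\mathcal M$ denote the mean over the window with weights $r_n^2/\sigma$. Call a sequence of windows *admissible* in either of two cases:

- *initial windows:* $p=1$ and $q\to\infty$;
- *late windows:* $p\to\infty$, $\sigma$ is bounded away from zero, and the points $x_p,\dots,x_q$ are uniformly bounded.

**Step 1.** We claim that along admissible windows $\mathcal M\|\mathbf a\|^2$ is bounded, while $\mathcal Mr$, $\mathcal Mv$ and $\mathcal M\langle v,\bar x\rangle$ tend to zero.

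The first assertion follows by summing (3.3), and $\mathcal Mr\to0$ by (C1). Both $r_n^2v_n$ and $r_n^2\langle v_n,\bar x_n\rangle$ have the form $r_n(h_n-h_{n+1})$, with $h_n=x_n$ and $h_n=\|x_n\|^2/2$ respectively. Summation by parts bounds the norm of their sums by

$$r_p\|h_p\|+r_{q-1}\|h_q\|+\sum_{n=p}^{q-2}|r_{n+1}-r_n|\,\|h_{n+1}\|.$$

For late windows this tends to zero. For initial windows, (3.3) gives $\|h_{n+1}\|\le K\sigma_n$. The bound is then $o(\sigma_{q-1})$, by (C1), (C2) and dominated convergence.

**Step 2.** We claim that along admissible windows $(\mathcal M\bar x,\mathcal M\mathbf a)$ is bounded and its weak cluster points lie in $Z$.

By Lemma 3.1(i) and Step 1, each $(\mathbf y,\mathbf b)\in G(\mathbf A)$ satisfies

$$\langle\mathcal M\mathbf a,\mathbf y\rangle+\langle\mathbf b,(\mathcal M\bar x)\mathbf1\rangle\le\langle\mathbf b,\mathbf y\rangle+o(1).$$

Since $\mathcal Mv\to0$, the assertion about cluster points follows from (2.2).

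Boundedness of $\mathcal M\bar x$ needs proof only in case (b). If it fails, pass to a subsequence on which $\|\mathcal M\bar x\|\to\infty$ and $\mathcal M\bar x/\|\mathcal M\bar x\|\to d$, where $\|d\|=1$. Dividing the last inequality by $\|\mathcal M\bar x\|$ gives

$$\langle\mathbf b,d\mathbf1\rangle\le0,\qquad\forall(\mathbf y,\mathbf b)\in G(\mathbf A).\tag{3.5}$$

By (2.2), we then have $z+td\in\Theta_*$ for all $z\in\Theta_*$ and $t\ge0$. This contradicts (b).

**Step 3.** We claim that $\Theta_*\ne\emptyset$ and that (3.4) holds.

For $(z,\mathbf w)\in Z$, Lemma 3.1(ii) and (3.1) give

$$\mathcal M\|\mathbf a-\mathbf w\|^2+\langle\mathcal M\mathbf a-\mathbf w,L\mathbf w\rangle\le\frac{\|x_p-z\|^2-\|x_q-z\|^2}{\sigma}.\tag{3.6}$$

Let $(x,\mathbf b)\in Z$ be a weak cluster point along initial windows. By (3.6), convexity and weak lower semicontinuity,

$$\langle\mathbf b-\mathbf w,L\mathbf b\rangle=\|\mathbf b-\mathbf w\|^2+\langle\mathbf b-\mathbf w,L\mathbf w\rangle\le0,\qquad\forall\mathbf w\in W.$$

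Hence $\mathbf b=\mathbf w_*$ and $x\in\Theta_*$. Moreover, Step 2 and (2.3) show that along all admissible windows

$$\liminf\,\langle\mathcal M\mathbf a-\mathbf w_*,L\mathbf w_*\rangle\ge0.\tag{3.7}$$

Taking $\mathbf w=\mathbf w_*$ and initial windows in (3.6) proves (3.4).

From now on, let $\dim H<\infty$ and $d_n=\operatorname{dist}(x_n,\Theta_*)$.

**Step 4.** We claim that $d_{n_j}\to0$ whenever $n_j\to\infty$ and $\mathbf a_{n_j}\to\mathbf w_*$.

We have $\mathbf u_{n_j}-x_{n_j}\mathbf1\to0$. If $\{x_{n_j}\}$ were unbounded, we would be in case (b). Dividing $\langle\mathbf a_{n_j}-\mathbf b,\mathbf u_{n_j}-\mathbf y\rangle\ge0$ by $\|x_{n_j}\|$ would then give (3.5) for some unit vector $d$, because $\sum_iw_*^i=0$. Thus $\{x_{n_j}\}$ is bounded. Its cluster points belong to $\Theta_*$, since $G(\mathbf A)$ is closed.

**Step 5.** We claim that $d_n\to0$.

By (3.4) and Step 4, $\liminf d_n=0$. By (3.3), $d_{n+1}^2\le d_n^2+Kr_n^2$. Suppose that $\limsup d_n^2>3\varepsilon>0$. The upcrossings of $[\varepsilon,3\varepsilon]$ then give windows with $p\to\infty$ and

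$$d_p^2\le2\varepsilon,\qquad d_q^2\ge3\varepsilon,\qquad\varepsilon\le d_n^2\le4\varepsilon\quad(p\le n\le q).$$

They satisfy $\sigma\ge\varepsilon/K$, so they are admissible under either (a) or (b).

For $z=P_{\Theta_*}x_p$ and $\mathbf w=\mathbf w_*$, the right side of (3.6) is negative. By (3.7), $\mathcal M\|\mathbf a-\mathbf w_*\|^2\to0$. These windows therefore contain indices $n_j$ with $\mathbf a_{n_j}\to\mathbf w_*$. Step 4 contradicts $d_{n_j}^2\ge\varepsilon$. □

**Corollary 3.3.** *Let $\dim H<\infty$, and assume (C1) and (C2). Suppose either that the $A_i$ are maximal monotone and $A^{-1}0$ is nonempty and bounded, or that $A_i=A_{F_i}$, where the $F_i$ satisfy (A1)–(A4) and $EP(F)$ is nonempty and bounded. Then every sequence (1.3) is bounded and satisfies $\operatorname{dist}(x_n,\Theta_*)\to0$. In particular, it converges to the solution of the summed problem if that solution is unique.*

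**Proof.** The first case follows from Lemma 2.3 and Theorem 3.2. In the second, $A_{F_i}x$ is the subdifferential at $x$ of $F_i(x,\cdot)$, extended by $+\infty$ outside $C$. These functions have the same domain, so the sum rule [18, Theorem 23.8] gives $A^{-1}0=EP(F)$. □

We next treat all weak cluster points in infinite dimensions.

**Theorem 3.4.** *Let $A_1,\dots,A_N$ be maximal monotone, and let $\{x_n\}$ be generated by (1.3) with $r_n=cn^{-\beta}$, where $c>0$ and $0<\beta\le1/2$.*

1. *If $A$ is maximal monotone and has a zero, every weak cluster point is a zero of $A$.*
2. *If $A_i=A_{F_i}$, the $F_i$ satisfy (A1)–(A4), and $\{x_n\}$ is bounded, every weak cluster point lies in $EP(F)$.*
3. *If $A$ has a zero, $\{x_n\}$ is bounded and $\beta<1/4$, then $\mathbf a_n\to\mathbf w_*$ strongly and every weak cluster point lies in $\Theta_*$.*

*In each case, $\|x_{n+1}-x_n\|=o(r_n)$.*

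**Proof.** **Step 1.** We claim that

$$\max_{k\le n+1}\|x_k\|\le K\sqrt{\sigma_n},\qquad r_n\|\mathbf a_n\|^2\le K(1+\|v_n\|)(1+\|x_n\|).\tag{3.8}$$

If $A$ has a zero, these follow from (3.3) and (3.1). In case (2), the first is immediate. For the second, fix $y\in C$. Each $F_i(y,\cdot)$ has a continuous affine minorant, and $\|u_n^i-x_n\|\le\sqrt N\,r_n\|\mathbf a_n\|$. Lemma 3.1(v) therefore gives

$$\tfrac12r_n\|\mathbf a_n\|^2\le\|v_n\|\|x_n-y\|+K\big(1+\|x_n\|+r_n\|\mathbf a_n\|\big).$$

Young's inequality absorbs the last term.

**Step 2.** We claim that $v_n\to0$.

We have $\delta_n\le K/n$ and $\sqrt{\sigma_n}/r_n\le K\sqrt{n\ln(n+1)}$. Lemma 3.1(iv) and (3.8) yield

$$\|v_{n+1}\|^2+\tfrac12\|\mathbf a_{n+1}-\mathbf a_n\|^2\le\|v_n\|^2+\eta_n(1+\|v_n\|^2),\qquad\sum\eta_n<\infty .$$

Hence $\|v_n\|$ converges, and $h_n=\|v_{n+1}-v_n\|+\delta_n\|v_n\|$ is square summable.

Since $r_j^2\|v_j\|^2=\langle r_jv_j,x_j-x_{j+1}\rangle$, summation by parts gives

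$$\sum_{j=k}^nr_j^2\|v_j\|^2\le\max_{j\le n+1}\|x_j\|\,\Big(r_k\|v_k\|+r_n\|v_n\|+\sum_{j=k}^{n-1}r_{j+1}h_j\Big).\tag{3.9}$$

The Cauchy–Schwarz inequality, applied to tails, shows that $\sum_{j<n}r_{j+1}h_j=o(\sqrt{\sigma_n})$. For $k=1$, the right side of (3.9) is therefore $o(\sigma_n)$. As $\sigma_n\to\infty$, the limit of $\|v_n\|$ is zero.

**Step 3.** We claim that (1) and (2) hold.

Let $x_{n_j}\rightharpoonup x$. In case (1), take $b=\sum_ib^i$ with $b^i\in A_iy$. Lemma 3.1(i), with $\mathbf y=y\mathbf1$, gives $\langle b,x-y\rangle\le0$ in the limit. By maximality, $0\in Ax$.

In case (2), (3.8) gives $\|u_n^i-x_n\|\le K\sqrt{r_n}$, so $u_{n_j}^i\rightharpoonup x\in C$. By Lemma 3.1(v) and weak lower semicontinuity, $F(y,x)\le0$ for every $y\in C$. Lemma 2.1 gives $x\in EP(F)$.

**Step 4.** We claim that $\|v_n\|=o(r_n)$ in case (3).

Put $\rho_n=1/(r_n\sqrt n)$ and $k=\lceil n/2\rceil$, where $n\ge2$. By (3.8), $r_j\|\mathbf a_j\|^2\le K$. The error terms in Lemma 3.1(iv) thus have sum at most $K\rho_n^2$ over $k\le j<n$. Consequently,

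$$\|v_n\|^2\le\min_{k\le j\le n}\|v_j\|^2+K\rho_n^2,\qquad\sum_{j=k}^{n-1}h_j^2\le K(\|v_k\|^2+\rho_n^2).$$

The right side of (3.9) is now at most $Kr_n\sqrt n\,(\|v_k\|+\rho_n)$. Since $\sum_{j=k}^nr_j^2\ge nr_n^2/2$, we obtain

$$\|v_n\|^2\le K\rho_n(\|v_k\|+\rho_n).$$

Thus $\nu_n=\|v_n\|/\rho_n$ satisfies $\nu_n^2\le K(1+\nu_{\lceil n/2\rceil})$, and it is bounded by induction. Finally, $\rho_n/r_n\to0$ because $\beta<1/4$.

**Step 5.** We claim that (3) holds.

By Theorem 3.2, $\mathbf w_*\in W$. Lemma 3.1(ii) and Step 4 give

$$\|\mathbf a_n-\mathbf w_*\|^2+\langle\mathbf a_n-\mathbf w_*,L\mathbf w_*\rangle\le o(1).$$

In particular, $\{\mathbf a_n\}$ is bounded. By Lemma 3.1(i) and (2.2), all weak cluster points of $(x_n,\mathbf a_n)$ lie in $Z$. By (2.3), the second term above has nonnegative lower limit. Hence $\mathbf a_n\to\mathbf w_*$, and (3) follows. □

For Lipschitz bifunctions we can treat all steps of bounded variation in every dimension, and also allow errors. Put

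$$\operatorname{gap}(x)=\sup_{y\in C}F(y,x)\ge0,\qquad x\in C.$$

Call a real sequence $\{\zeta_n\}$ *negligible* if $|\zeta_n|\le\varepsilon_nr_n^2+\eta_n$ for some nonnegative sequences with $\varepsilon_n\to0$ and $\sum\eta_n<\infty$.

**Theorem 3.5.** *Let $C$ be bounded, let $F_1,\dots,F_N$ satisfy (A1)–(A5), and assume (C1) and (C2). Let $\{x_n\}\subset C$ satisfy*

$$x_{n+1}=J^{F_N}_{r_n}\cdots J^{F_1}_{r_n}x_n+\omega_n,$$

*where $\{\|\omega_n\|\}$ is negligible. Then $\operatorname{gap}(x_n)\to0$, and every weak cluster point lies in $EP(F)$. If $EP(F)=\{z\}$, then $x_n\rightharpoonup z$.*

Lemma 3.1(iv) is too weak here, since the steps may drop abruptly. Instead we compare the interpolated trajectory with all its time shifts. Comparing schemes on different grids is classical in semigroup theory [11], and the cross term in Step 3 is a device from hypocoercivity [19].

**Proof.** We may assume that $r_n\le1$ and $D=\operatorname{diam}C>0$. Testing $a_n^i\in A_{F_i}u_n^i$ at $u_n^{i-1}$ gives $\|a_n^i\|\le M$. Hence Lemma 3.1(iii) and (v) imply

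$$\langle v_k-v_n,\bar x_k-\bar x_n\rangle\ge\frac{r_n}{2N}\|v_k-v_n\|^2-K|r_k-r_n|,\tag{3.10}$$

$$F(y,x_n)\le\langle v_n,x_n-y\rangle+N^2M^2r_n,\qquad\forall y\in C.\tag{3.11}$$

Put $t_1=0$, $t_{n+1}=t_n+r_n$ and $I_n=[t_n,t_{n+1})$. Let $x(t)\in C$ be the piecewise affine curve with $x(t_n)=x_n$. On $I_n$ set

$$v(t)=v_n,\qquad r(t)=r_n,\qquad\omega(t)=\omega_n/r_n,\qquad\theta(t)=t-t_n-r_n/2.$$

Then, for almost every $t\in I_n$,

$$x'(t)=-v_n+\omega(t),\qquad x(t)=\bar x_n-\theta(t)v_n+(t-t_n)\omega(t).\tag{3.12}$$

The sequence $\zeta_n=|r_{n+1}-r_n|+\|\omega_n\|+r_n^3$ is negligible. With $G_n=\sum_{k\ge n}e^{t_n-t_k}\zeta_k$, we have

$$\int_t^\infty e^{t-s}\big(|r(s)-r_n|+\|\omega(s)\|\big)\,ds\le3G_n,\qquad t\in I_n.\tag{3.13}$$

**Step 1.** We claim that $G_n\to0$ and that $\{r_nG_n\}$ is negligible.

Write $\zeta_n\le\varepsilon_nr_n^2+\eta_n$ with $\varepsilon_n$ nonincreasing. Comparison with integrals gives

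$$\sum_{k\ge j}r_ke^{-t_k}\le3e^{-t_j},\qquad\sum_{n\le k}r_ne^{t_n}\le3e^{t_k}.$$

The first estimate yields $G_n\le3\varepsilon_n+\sum_{k\ge n}\eta_k\to0$. Since $r_k\le r_n+\sum_{n\le j<k}\zeta_j$, it also yields

$$G_n\le3\varepsilon_n(r_n+G_n)+g_n,\qquad g_n=\sum_{k\ge n}e^{t_n-t_k}\eta_k.$$

Thus $r_nG_n\le6\varepsilon_nr_n^2+2r_ng_n$ for large $n$. The second estimate gives $\sum r_ng_n\le3\sum\eta_n$.

**Step 2.** Put

$$E_n=\frac12\int_0^\infty e^{-h}\|x(t_n+h)-x_n\|^2\,dh,\qquad V_n=\int_{t_n}^\infty e^{t_n-s}\|v(s)-v_n\|^2\,ds.$$

We claim that

$$E_{n+1}\le E_n-\frac{r_n^2}{2N}V_n+K(\zeta_n+r_nG_n).\tag{3.14}$$

Differentiating $\frac12\|x(t+h)-x(t)\|^2$ in $t$ and applying Fubini's theorem gives

$$E_{n+1}-E_n=\int_{I_n}\int_t^\infty e^{t-s}\langle x'(s)-x'(t),x(s)-x(t)\rangle\,ds\,dt.$$

For $s\in I_k$, (3.12) bounds the inner product by

$$-\langle v_k-v_n,\bar x_k-\bar x_n\rangle+\langle v_k-v_n,\theta(s)v_k-\theta(t)v_n\rangle+K\big(\|\omega(s)\|+\|\omega(t)\|\big).$$

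By (3.10) and (3.13), the first and third terms together contribute at most $-r_n^2V_n/(2N)+K(\zeta_n+r_nG_n)$.

The middle term vanishes for $k=n$. For $k>n$ it is integrated over the whole rectangle $I_n\times I_k$. Since $\theta$ has mean zero on each interval,

$$\Big|\int_{I_k}\theta(s)e^{-s}ds\Big|\le r_k^3e^{-t_k},\qquad\Big|\int_{I_n}\theta(t)e^{t}dt\Big|\le r_n^3e^{t_{n+1}}.$$

Its total contribution is therefore at most $K(r_nG_n+r_n^3)$. This proves (3.14).

**Step 3.** Put $m_n=\int_{t_n}^\infty e^{t_n-s}v(s)\,ds$ and $Q_n=r_n\langle x_n-x_1,m_n\rangle$. Clearly $Q_n\to0$. We claim that

$$Q_{n+1}\le Q_n-r_n^2\|v_n\|^2+Kr_n^2\sqrt{V_n}+K\zeta_n.\tag{3.15}$$

We have $\|m_n-v_n\|\le\sqrt{V_n}$ and $m_{n+1}-m_n=(e^{r_n}-1)(m_n-v_n)$. Now (3.15) follows from the identity

$$\begin{aligned}Q_{n+1}-Q_n={}&(r_{n+1}-r_n)\langle x_{n+1}-x_1,m_{n+1}\rangle+r_n\langle x_{n+1}-x_1,m_{n+1}-m_n\rangle\\&+r_n\langle\omega_n-r_nv_n,m_n\rangle.\end{aligned}$$

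**Step 4.** We claim that $E_n\to0$.

Since $\|x(t_n+h)-x_n\|^2\le D\int_{t_n}^{t_n+h}\|x'(s)\|\,ds$, we have

$$E_n\le\tfrac12D\big(\|v_n\|+\sqrt{V_n}+3G_n\big).$$

Fix $\kappa\in(0,1)$. Then

$$\|v_n\|^2\ge2\kappa\|v_n\|-\kappa^2\ge\frac{4\kappa}DE_n-2\sqrt{V_n}-6G_n-\kappa^2.$$

Set $\Lambda_n=E_n+\kappa^2Q_n$ and $l_n=4\kappa^3r_n^2/D$. By (3.14), (3.15) and Step 1,

$$\Lambda_{n+1}\le\Lambda_n-l_nE_n+r_n^2\Big(\kappa^4+K\kappa^2\sqrt{V_n}-\frac{V_n}{2N}\Big)+\zeta_n',$$

where $\{\zeta_n'\}$ is negligible. The bracket is at most a constant times $\kappa^4$, and $\Lambda_n-E_n\to0$. Hence, for some $K_0$ independent of $\kappa$ and some negligible $\{\zeta_n''\}$,

$$\Lambda_{n+1}-K_0\kappa\le(1-l_n)(\Lambda_n-K_0\kappa)+\zeta_n''.$$

Lemma 2.2, applied to the positive parts for large $n$, gives $\limsup E_n\le K_0\kappa$. Let $\kappa\to0$.

**Step 5.** We claim that $\operatorname{gap}(x_n)\to0$.

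By (3.11), (3.12) and (A5), uniformly in $y\in C$ and for almost every $s$,

$$F(y,x(s))\le-\frac12\frac d{ds}\|x(s)-y\|^2+K\big(r(s)+\|\omega(s)\|\big).$$

Multiply by $e^{t_n-s}$ and integrate over $[t_n,\infty)$. After integration by parts, the derivative term becomes

$$\frac12\int_{t_n}^\infty e^{t_n-s}\big(\|x_n-y\|^2-\|x(s)-y\|^2\big)\,ds\le D\sqrt{2E_n}.$$

By (A5), the left side is at least $F(y,x_n)-NM\sqrt{2E_n}$. With (3.13), this gives

$$\operatorname{gap}(x_n)\le K\big(\sqrt{E_n}+r_n+G_n\big)\to0.$$

The remaining assertions follow from (A4), Lemma 2.1 and weak compactness of $C$. □

**Remark 3.6.** Theorem 3.5 allows a viscosity step $x_{n+1}=(1-\gamma_n)u_n^N+\gamma_nf(x_n)$, where $f:C\to C$, $\gamma_n\in[0,1]$ and $\gamma_n=o(r_n^2)$.

It also covers an explicit method. Let $F_i(x,y)=\langle B_ix,y-x\rangle$, with $B_i$ monotone and $\eta$-Lipschitz. As in [16], the identity $J_r^{F_i}x=P_C(x-rB_iJ_r^{F_i}x)$ gives

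$$\big\|P_C\big(x-rB_iP_C(x-rB_ix)\big)-J_r^{F_i}x\big\|\le\eta^2Mr^3,\qquad x\in C.$$

Thus the theorem holds for the cyclic extragradient method on a bounded set.

Shrinking the steps near a known horizon improves the last iterate in stochastic convex minimization [10]. Lemma 3.1(iv) gives a similar effect for monotone systems.

**Theorem 3.7.** *Let $0<D=\operatorname{diam}C<\infty$, and let $F_1,\dots,F_N$ satisfy (A1)–(A5). Fix $n\ge2$ and $x_1\in C$, put $r=D/(NM)$, and use in (1.3) the steps*

$$r_k=r,\qquad r_{n+k}=r\,n^{-k/(2n)},\qquad1\le k\le n.$$

*Then*

$$\operatorname{gap}(x_{2n})\le\frac{2N^{3/2}MD\,(1+\ln n)}{\sqrt n}.$$

**Proof.** By Browder's fixed point theorem, the nonexpansive map $J_r^{F_N}\cdots J_r^{F_1}$ has a fixed point $p\in C$. Comparing with the sweep from $p$ in Lemma 3.1(iii) gives

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-r^2\|v_k\|^2/N,\qquad k\le n.$$

On this range $\|v_k\|$ is nonincreasing by Lemma 3.1(iv). Thus $\|v_n\|^2\le N^3M^2/n$.

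For $n\le k<2n$, we have $\delta_k\le(\ln n)/n$ and $\|\mathbf a_k\|^2\le NM^2$. Hence

$$\|v_{2n}\|^2\le N^3M^2(1+2\ln^2n)/n.$$

Finally, (3.11) gives $\operatorname{gap}(x_{2n})\le D\|v_{2n}\|+NMD/\sqrt n$. □

We end by showing the role of the hypotheses.

**Example 3.8.** In (a) and (b), let $H=\mathbb C$, regarded as a real space, with imaginary unit $\mathrm i$.

(a) *The condition $\sum r_n^2=\infty$ is necessary.* This is the classical rotation example. Take $A_1x=\mathrm ix$, and let all other operators be zero. Then $A^{-1}0=\{0\}$ and

$$|x_{n+1}|^2=|x_1|^2\prod_{k\le n}(1+r_k^2)^{-1}.$$

If $x_1\ne0$ and $\sum r_n^2<\infty$, no cluster point is a solution.

(b) *Condition (C2) cannot be dropped, nor replaced by $|r_{n+1}-r_n|=O(r_n^2)$.* Take $A_1x=\mathrm i(x-1)$ and $A_2x=\mathrm i$. Again $A^{-1}0=\{0\}$, and

$$x_{n+1}=\frac{x_n+r_n^2}{1+\mathrm ir_n}.$$

Define

$$\rho_n=\frac1{3\sqrt n},\qquad\phi_1=0,\qquad r_n=\rho_n(2+\cos\phi_n),\qquad\phi_{n+1}=\phi_n+\arctan r_n.$$

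Then (C1) holds and $|r_{n+1}-r_n|=O(r_n^2)$. With $P(\phi)=2\sin\phi+\frac14\sin2\phi$, Taylor's formula gives

$$r_n^2\cos\phi_n=\tfrac12\rho_nr_n+\rho_n\big(P(\phi_{n+1})-P(\phi_n)\big)+O(\rho_n^3).$$

Summation by parts yields $\sum_{k\le n}r_k^2\cos\phi_k\ge\sigma_n/6-K$.

The points $z_n=e^{\mathrm i\phi_n}x_n$ satisfy $z_{n+1}=(z_n+r_n^2e^{\mathrm i\phi_n})/\sqrt{1+r_n^2}$. If $x_n\to0$, then $z_{n+1}-z_n=r_n^2e^{\mathrm i\phi_n}+o(r_n^2)$, so $\operatorname{Re}z_n\to\infty$. This is a contradiction.

If $|x_1|\le3$, then in both (a) and (b) we have $|x_n|\le3$ and $|u_n^i|\le4$. These examples therefore also apply to Theorem 3.5, with $C$ the disc of radius $4$ and $F_i(x,y)=\langle A_ix,y-x\rangle$.

(c) *Solvability of the summed problem does not imply boundedness.* On $C=[0,\infty)^2$, take $F_i(x,y)=\langle B_ix,y-x\rangle$ with

$$B_1(p,q)=(-qe^{-p},-e^{-p}),\qquad B_2(p,q)=(0,1).$$

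The map $B_1$ is monotone, being the saddle operator of $qe^{-p}$. Every point $(p,0)\in C$ lies in $EP(F)$. From such a point the iterates are $(p_n,0)$, where

$$p_{n+1}=p_n+r_n^2e^{-2p_{n+1}}.$$

Thus $p_n\to\infty$ whenever $\sum r_n^2=\infty$.

**Remark 3.9.** For $A_i=I-P_{C_i}$, the resolvent is the under-relaxed projection $I+\frac r{1+r}(P_{C_i}-I)$. Cominetti, Roshchina and Williamson [7] constructed three compact convex sets in $\mathbb R^3$ for which suitable decreasing steps, held constant on long blocks, give a nonconvergent sequence. The blocks may be taken long enough for (C1) to hold. So in Corollary 3.3 and Theorem 3.5, convergence to a single point cannot be asserted without a further hypothesis such as uniqueness.
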